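# Ranking Is Cheaper Than Predicting: A Tight Occam's Razor for Rankings

Claude

*Autonomous unpublished manuscript*

***Abstract*—A decision maker holds a class $R$ of candidate rankings and a record of binary outcomes, and wants a ranking that reflects the individuals' probabilities of success. Dwork, Kim, Reingold, Rothblum and Yona (FOCS 2019) proved an Occam's razor theorem for this task. If some candidate has error $\varepsilon$, then $\tilde O(\log(|R|/\delta)/\gamma^5)$ outcomes suffice to find, with probability $1-\delta$, a candidate with error $3\varepsilon+\gamma$.**

**We improve both the sample complexity and the approximation factor. First, the same guarantee needs only $O(\log(|R|/\delta)/\gamma^2)$ outcomes, which is optimal. Second, if the output may lie outside $R$, error $2\varepsilon+\gamma$ is achievable from $\tilde O(\log(|R|/\delta)/\gamma^2)$ outcomes together with unlabeled data. The algorithms run in polynomial time, and the factors 3 and 2 are optimal in their respective settings. Both bounds pass below the $1/\gamma^3$ barrier faced by any method that estimates the probabilities themselves.**

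***Index Terms*—ranking; agnostic learning; hypothesis selection; sample complexity**

## I. INTRODUCTION

Admissions and triage order people by their chances of some outcome. Those chances are never observed: the data record only whether the outcome occurred. Dwork, Kim, Reingold, Rothblum and Yona [1] asked how well one can rank from such data. They call a ranking *$\varepsilon$-adjacent* to the true probabilities $p^*$ if some predictor that respects its order is within $\ell_1$-distance $\varepsilon$ of $p^*$.

Their main learning theorem [1, Theorem III.1] concerns a finite class $R$ that contains an $\varepsilon$-adjacent ranking. From $\tilde O(\log(|R|/\delta)/\gamma^5)$ labeled samples, it finds a $(3\varepsilon+\gamma)$-adjacent member of $R$ with probability $1-\delta$. The difficulty is that adjacency cannot be estimated. A population of fair coins looks the same as one split at random into certain successes and certain failures.

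This paper determines the best approximation factors for the problem and the number of outcomes they require. Throughout, $\tilde O$ hides powers of $\log(1/\gamma)$.

### A. Contributions and Results

**Selecting at the optimal rate.** Our first result keeps the model and conclusion of [1] and lowers the exponent from 5 to 2.

**Theorem 1** (informal)**.** *A polynomial-time algorithm finds a $(3\varepsilon+\gamma)$-adjacent member of $R$, with probability $1-\delta$, from $O(\log(|R|/\delta)/\gamma^2)$ labeled samples.*

The proof rests on a structural fact. On the set of predictors consistent with one ranking, the distance to a second ranking is a *linear* function. A single statistic therefore compares two rankings, although each stands for a possibly infinite-dimensional family of predictors.

**Beating the factor 3.** A learner that may build a new ranking can do better.

**Theorem 2** (informal)**.** *A polynomial-time algorithm outputs a $(2\varepsilon+\gamma)$-adjacent ranking, with probability $1-\delta$, from $\tilde O(\log(|R|/\delta)/\gamma^2)$ labeled samples and $\tilde O(\log(|R|/\delta)/\gamma^5)$ unlabeled samples. Without unlabeled data, $O(\log(|R|/\gamma\delta)/\gamma^2)$ labeled samples yield a list of rankings whose average adjacency is at most $2\varepsilon+\gamma$.*

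Even if unlabeled samples are charged as labeled ones, the total matches that of [1] up to logarithms.

**Matching lower bounds.**

**Theorem 3** (informal)**.** *With a sample size independent of the universe, no algorithm achieves a factor below 2, and no algorithm that outputs a member of $R$ achieves a factor below 3. Even for $\varepsilon=0$, every algorithm needs $\Omega(\log(|R|/\delta)/\gamma^2)$ labeled samples. All three bounds hold when the distribution of individuals is known.*

We close with a short observation that removes the factor-two gap in the equivalence of the reflexive fairness notions [1, Theorem 2].

### B. Discussion

**What existing tools give.** We know of no earlier improvement to [1, Theorem III.1], but one can be derived from *hypothesis selection*. There, factor 3 is optimal when choosing among finitely many distributions [2]–[4], and factor 2 is optimal for unrestricted outputs [4], [5]. The latter was recently achieved with optimal sample complexity [6], [7].

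Given the distribution of individuals, cover the predictors consistent with each ranking by $2^{O(1/\gamma)}$ functions and apply these results. This gives factors 3 and 2 from $O(\gamma^{-3}+\gamma^{-2}\log(|R|/\delta))$ samples, in time exponential in $1/\gamma$.

The term $\gamma^{-3}$ is unavoidable on that route. The method outputs a predictor, so it faces the classical cube-root rate of monotone estimation (cf. [8]) even when $|R|=1$. Theorems 1 and 2 show that ranking escapes this rate.

**What remains open.** Theorem 1 is tight up to a constant in the sample size. We do not know whether the extra logarithms in Theorem 2 are necessary, or whether its single-ranking guarantee needs unlabeled data.

### C. Further Related Work

Several ingredients come from earlier work. Decomposing $\ell_1$-distance to monotonicity by thresholds appears in [9]. Scoring a candidate by its worst pairwise test follows [2], [3]. Obtaining factor 2 by being as close to every candidate as the truth is comes from [4]. Multiplicative weights with pointwise weighted quantiles is used for that purpose in [6], [7]. Our lower bound hides a sparse random set, as do [4] and [1, Observation II.15].

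The outer loop of our single-ranking algorithm is multi-accuracy boosting [10]. Near-optimal sample bounds are known for a fixed family of tests [11], but our tests depend on the entire current ranking. We therefore need adaptive data analysis [12], [13]. See [14] for the setting of a known marginal and [15] for recent work on the dependence on accuracy. Lemma IV.6 is a tool of this kind, built on the description-length argument of [12]. We claim no novelty for its statement, and prove it in the form we need.

## II. RANKINGS AND THEIR TOP SETS

This section recalls the model of [1] and describes consistent predictors through their level sets.

*a) Notation and preliminaries:* Individuals are drawn from a distribution $\mu$ on a countable set $\mathcal X$, from which we discard points of mass zero. A *predictor* is a function $\mathcal X\to[0,1]$. A labeled sample is a pair $(x,y)$ with $x\sim\mu$ and $y\sim\mathrm{Ber}(p^*(x))$. We write $\langle f,g\rangle=\mathbf E_\mu[fg]$ and $\|f\|_1=\mathbf E_\mu|f|$, and $\mathrm{clip}$ denotes truncation to $[0,1]$. Accuracy and confidence parameters lie in $(0,1)$. Evaluating a candidate ranking and performing a real-number operation each take unit time.

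A *ranking* is a function $r:\mathcal X\to[0,1]$ with $\mu\{r<r(x)\}=r(x)$ for every $x$. Smaller values are better. A predictor $p$ is *consistent* with $r$ if $r(x')\le r(x)$ implies $p(x')\ge p(x)$, and $\mathcal P(r)$ is the set of such predictors.

A predictor $q$ *induces* the ranking $r^q(x)=\mu\{q>q(x)\}$. Every nondecreasing $[0,1]$-valued function of $q$ belongs to $\mathcal P(r^q)$. Our algorithms specify a new ranking by giving $q$.

**Definition II.1** (Adjacency)**.** *For a predictor $f$ and a ranking $r$, let*
$$d(f,r)=\min_{p\in\mathcal P(r)}\|f-p\|_1,\qquad \mathrm{adj}(r)=d(p^*,r).$$

The minimum exists by compactness. The function $d(\cdot,r)$ is convex and 1-Lipschitz in $\ell_1$. From now on, $n=|R|$ and $\varepsilon=\min_{a\in R}\mathrm{adj}(a)$.

*b) Top sets:* A *top set* of $r$ is a set $A$ with $\mathbf 1_A\in\mathcal P(r)$. Top sets have the form $\{r<u\}$ or $\{r\le u\}$, so they form a chain. For predictors $f$ and $p$,
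$$\|f-p\|_1=\int_0^1\mu\big(\{f>t\}\triangle\{p>t\}\big)\,dt. \tag{1}$$
If $p\in\mathcal P(r)$, every set $\{p>t\}$ is a top set. Hence
$$d(f,r)\ge\int_0^1\inf_{A\text{ top set of }r}\mu\big(\{f>t\}\triangle A\big)\,dt. \tag{2}$$

A few top sets suffice to control all of $\mathcal P(a)$.

**Lemma II.2.** *Let $a$ be a ranking, $k\ge 1$ an integer, and $A_i=\{a<i/k\}$ for $0\le i\le k$. Let $F$ be a convex function on predictors that is 2-Lipschitz in $\ell_1$. Then $F(p)\le\max_iF(\mathbf 1_{A_i})+2/k$ for all $p\in\mathcal P(a)$.*

*Proof.* Let $A$ be a top set and $i=\lfloor k\mu(A)\rfloor$. If $x\notin A$, then $a(x)=\mu\{a<a(x)\}\ge\mu(A)\ge i/k$. Thus $A_i\subseteq A$. Also, $A_i$ is the intersection of the chain of sets $\{a<a(x)\}$ over $x\notin A_i$, and each of these has mass at least $i/k$. So $\mu(A_i)\ge i/k$ and $\mu(A\setminus A_i)\le1/k$.

Make this replacement for each set in $p=\int_0^1\mathbf 1_{\{p>t\}}\,dt$. This gives a convex combination of the $\mathbf 1_{A_i}$ within distance $1/k$ of $p$, and the claim follows. ∎

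## III. SELECTING A RANKING AT THE OPTIMAL RATE

In this section the learner must return a member of $R$, and it knows nothing about $\mu$ beyond its labeled sample.

**Theorem III.1** (Formal restatement of Theorem 1)**.** *Given $m\ge200\ln(4n^2/\delta)/\gamma^2$ labeled samples, an algorithm running in time $\mathrm{poly}(n,m)$ returns $\hat r\in R$ such that $\mathrm{adj}(\hat r)\le3\varepsilon+\gamma$ with probability at least $1-\delta$.*

We first establish the linearity property. A subscript $\nu$ means that norms, inner products and distances are computed under $\nu$ in place of $\mu$.

**Lemma III.2** (One test per pair)**.** *Let $\nu$ be a finitely supported distribution and let $a,r$ be rankings. Linear programming finds a function $h:\mathrm{supp}(\nu)\to[-1,1]$ such that*

1. *$\langle h,f\rangle_\nu\le d_\nu(f,r)$ for every predictor $f$;*
2. *$\langle h,p\rangle_\nu=d_\nu(p,r)$ for every $p\in\mathcal P(a)$.*

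*Proof.* Restrict all functions to the support of $\nu$. This loses nothing, since a consistent predictor on the support extends to $\mathcal X$. Let $A_1\subset\dots\subset A_s$ be the nonempty top sets of $a$, and put $p_0=\frac1s\sum_i\mathbf 1_{A_i}$. Each $A_i$ equals $\{p_0>t\}$ for an interval of thresholds of length $1/s$. So (2), applied under $\nu$, gives
$$d_\nu(p_0,r)\ge\frac1s\sum_i d_\nu(\mathbf 1_{A_i},r). \tag{3}$$

Let $\mathcal K$ be the polyhedral cone of all real-valued nonincreasing functions of $r$. By clipping, the distance from a predictor $f$ to $\mathcal K$ equals $d_\nu(f,r)$. Linear programming duality gives
$$d_\nu(p_0,r)=\max\big\{\langle h,p_0\rangle_\nu:\ \|h\|_\infty\le1,\ \ \langle h,g\rangle_\nu\le0\ \text{ for all }g\in\mathcal K\big\}.$$
The cone is generated by the constant $-1$ and the indicators of top sets of $r$, so this program has polynomial size. Let $h$ be a maximizer.

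For $g\in\mathcal K$ we have $\langle h,f\rangle_\nu\le\langle h,f-g\rangle_\nu\le\|f-g\|_{1,\nu}$, which proves item 1. In particular, $\langle h,\mathbf 1_{A_i}\rangle_\nu\le d_\nu(\mathbf 1_{A_i},r)$ for each $i$. The left sides average to $d_\nu(p_0,r)$, so (3) forces equality for every $i$.

Every $p\in\mathcal P(a)$ is a convex combination of $0$ and the $\mathbf 1_{A_i}$. Convexity now gives $d_\nu(p,r)\le\langle h,p\rangle_\nu$, and item 1 gives the reverse inequality. ∎

*Proof of Theorem III.1.* Let $\nu$ be the empirical distribution of $x_1,\dots,x_m$. For $a,r\in R$, let $h_{a,r}$ be the test from Lemma III.2. The algorithm returns a minimizer $\hat r$ of
$$W(r)=\max_{a\in R}\ \frac1m\sum_{i=1}^m h_{a,r}(x_i)\,y_i .$$
Put $\xi=\sqrt{\ln(4n^2/\delta)/(2m)}\le\gamma/20$.

*The guarantee under $\nu$.* The tests depend only on the $x_i$. Condition on these points and apply Hoeffding's inequality. With probability at least $1-\delta/2$, each of the $n^2$ averages is within $\xi$ of $\langle h_{a,r},p^*\rangle_\nu$. On this event, item 1 gives $W(a)\le d_\nu(p^*,a)+\xi$ for every $a\in R$. For $p\in\mathcal P(a)$, item 2 gives
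$$d_\nu(p^*,\hat r)\le\|p^*-p\|_{1,\nu}+\langle h_{a,\hat r},p\rangle_\nu\le2\|p^*-p\|_{1,\nu}+W(\hat r)+\xi .$$
Minimize over $p$ and use $W(\hat r)\le W(a)$ to obtain
$$d_\nu(p^*,\hat r)\le3\,d_\nu(p^*,a)+2\xi\qquad\text{for all }a\in R. \tag{4}$$

*Passing to $\mu$.* Let $S_t=\{p^*>t\}$. By (1),
$$|d_\nu(p^*,r)-\mathrm{adj}(r)|\le Z_r:=\int_0^1\sup_{A\text{ top set of }r}\big|(\nu-\mu)(S_t\triangle A)\big|\,dt.$$
We use the Dvoretzky–Kiefer–Wolfowitz inequality [16]: an empirical distribution function on $m$ samples has uniform error above $u$ with probability at most $2e^{-2mu^2}$. Its expected uniform error is therefore at most $\sqrt{\pi/(2m)}$.

For fixed $t$, the sets $A\setminus S_t$ are threshold sets of one real random variable, and the sets $S_t\setminus A$ are threshold sets of another. Thus $\mathbf E Z_r\le\sqrt{2\pi/m}\le3.5\,\xi$. Changing one sample changes $Z_r$ by at most $1/m$. By McDiarmid's inequality, with probability at least $1-\delta/2$ we have $Z_r\le4.5\,\xi$ for all $r\in R$.

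Apply (4) to the best $a\in R$. This gives $\mathrm{adj}(\hat r)\le3\varepsilon+4(4.5\,\xi)+2\xi\le3\varepsilon+\gamma$. ∎

## IV. BUILDING A NEW RANKING YIELDS FACTOR TWO

We now seek a ranking $r$ for which $d(p,r)$ is at most about $\|p-p^*\|_1$, for every predictor $p$ consistent with any candidate. The triangle inequality then gives factor 2. We first achieve this on average over a list, and then with a single ranking.

### A. Matching top sets to a predictor

The next lemma distributes the distance between two predictors among the top sets of one of them. It lets us work with $O(1/\gamma)$ sets per candidate, in place of $2^{O(1/\gamma)}$ predictors.

**Lemma IV.1.** *Let $A_0\subseteq\dots\subseteq A_k$, let $w$ be a positive probability vector, and put $p_w=\sum_iw_i\mathbf 1_{A_i}$. There are explicit nondecreasing maps $\phi_i:[0,1]\to[0,1]$ such that, for every predictor $q$ and every $x$,*
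$$\sum_iw_i\,\big|\mathbf 1_{A_i}(x)-\phi_i(q(x))\big|=|p_w(x)-q(x)|.$$

*Proof.* Put $b_i=\sum_{l>i}w_l$ and $\phi_i(v)=\mathrm{clip}((v-b_i)/w_i)$. The intervals $[b_i,b_i+w_i]$ tile $[0,1]$, so $\sum_iw_i\phi_i(v)=v$. We have $p_w\ge b_i+w_i$ on $A_i$ and $p_w\le b_i$ elsewhere, so $\phi_i(p_w)=\mathbf 1_{A_i}$. By monotonicity, the differences $\phi_i(p_w(x))-\phi_i(q(x))$ are all nonnegative or all nonpositive. Their weighted sum is $p_w(x)-q(x)$. ∎

We also use multiplicative weights in the following standard form.

**Lemma IV.2.** *Let $I$ be finite. Suppose each positive probability vector $w$ on $I$ determines functions $G_i^w$ with values in $[-2,2]$ such that $\sum_iw_iG^w_i(z)=0$ for every $z$. From $T=\lceil72\ln(|I|/\delta)/\beta^2\rceil$ independent copies of a random variable $Z$, one can compute $w^1,\dots,w^T$ such that, with probability at least $1-\delta$,*
$$\frac1T\sum_t\mathbf E_Z\big[G_i^{w^t}(Z)\big]\le\beta\qquad\text{for all }i\in I.$$

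*Proof.* Let $w^1$ be uniform and $\eta=\beta/12$, and set $w_i^{t+1}=w_i^t(1+\eta G_i^{w^t}(Z_t))$. By the zero-sum condition, each $w^t$ is a positive probability vector. Use $w_i^{T+1}\le1$ and the bound $\ln(1+u)\ge u-u^2$ for $|u|\le1/2$ to get
$$\frac1T\sum_tG_i^{w^t}(Z_t)\le\frac{\ln|I|}{\eta T}+4\eta\le\frac\beta2 .$$
By the Azuma–Hoeffding inequality, the average of the conditional means exceeds the left side by more than $\beta/3$ with probability at most $e^{-T\beta^2/72}\le\delta/|I|$. Take a union bound over $I$. ∎

### B. A list of rankings from labeled data alone

**Theorem IV.3** (Formal restatement of Theorem 2, second part)**.** *From $T=O(\log(2n/\gamma\delta)/\gamma^2)$ labeled samples, a polynomial-time algorithm computes predictors $q_1,\dots,q_T$ such that, with probability at least $1-\delta$,*
$$\frac1T\sum_t\mathrm{adj}(r^{q_t})\le2\varepsilon+\gamma .$$

*Proof.* Let $\beta=\gamma/3$, $k=\lceil1/\beta\rceil$, $I=R\times\{0,\dots,k\}$ and $A_{a,i}=\{a<i/k\}$. Given weights on $I$, write them as $w_aw_{i|a}$ and put $p_a=\sum_iw_{i|a}\mathbf 1_{A_{a,i}}$. Let $\phi_{a,i}$ be the maps from Lemma IV.1 for the weights $w_{\cdot|a}$.

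Let $q(x)$ be a median of the values $p_a(x)$ under the weights $w_a$. Where $p_a(x)\ne q(x)$, set $h_a(x)=\mathrm{sign}(p_a(x)-q(x))$. Each side of the median has weight at most $1/2$, so the difference between the two sides is at most the weight of the ties. We can therefore choose $h_a(x)\in[-1,1]$ on the ties so that $\sum_aw_ah_a(x)=0$. Define
$$G^w_{a,i}(x,y)=\big|\mathbf 1_{A_{a,i}}(x)-\phi_{a,i}(q(x))\big|-h_a(x)\big(\mathbf 1_{A_{a,i}}(x)-y\big).$$
By Lemma IV.1, the weighted sum of these functions is
$$\sum_aw_a\big(|p_a-q|-h_a\cdot(p_a-y)\big)=(y-q)\sum_aw_ah_a=0 .$$

Apply Lemma IV.2, and let $q_t$ and $h_{a,t}$ correspond to $w^t$. For each $a\in R$, consider
$$F_a(p)=\frac1T\sum_t\big(d(p,r^{q_t})-\langle h_{a,t},p-p^*\rangle\big).$$
Nondecreasing functions of $q_t$ are consistent with $r^{q_t}$. Hence, with probability at least $1-\delta$, we have $F_a(\mathbf 1_{A_{a,i}})\le\beta$ for all $a$ and $i$. Lemma II.2 then gives $F_a(p)\le3\beta$ on $\mathcal P(a)$. For every such $p$,
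$$\frac1T\sum_t\mathrm{adj}(r^{q_t})\le\|p^*-p\|_1+\frac1T\sum_td(p,r^{q_t})\le2\|p^*-p\|_1+3\beta .$$
Minimize over $a$ and $p$. ∎

### C. A single ranking

We cannot simply pick the best ranking on the list, because adjacency cannot be estimated. Nor can we average the $q_t$, because $\mathrm{adj}(r^q)$ is not convex in $q$. Instead, we improve one ranking until no candidate can refute it.

**Theorem IV.4** (Formal restatement of Theorem 2, first part)**.** *A polynomial-time algorithm uses*
$$O\big(\gamma^{-2}\log^4(2/\gamma)\,\log(2n/\gamma\delta)\big)$$
*labeled samples and $\tilde O(\gamma^{-5}\log(2n/\delta))$ unlabeled samples. It outputs a predictor $q$ such that $\mathrm{adj}(r^q)\le2\varepsilon+\gamma$ with probability at least $1-\delta$.*

The proof uses two lemmas. The first is a counterpart of Lemma III.2 that holds on the whole population.

**Lemma IV.5.** *Given a predictor $q$, a ranking $a$, and $O(\beta^{-2}\log(2/\beta\delta))$ unlabeled samples, one can efficiently compute $h:\mathcal X\to[-1,1]$ such that, with probability at least $1-\delta$,*
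$$\mathrm{adj}(r^q)\le2\,\mathrm{adj}(a)+\langle h,p^*-q\rangle+3\beta .$$

*Proof.* Let $k=\lceil1/\beta\rceil$ and $A_i=\{a<i/k\}$. In the notation of Lemma IV.1, put $h^w=\mathrm{sign}(p_w-q)$ and
$$G^w_i=|\mathbf 1_{A_i}-\phi_i(q)|-h^w\cdot(\mathbf 1_{A_i}-q).$$
These functions involve no labels, and $\sum_iw_iG_i^w=0$ by Lemma IV.1. Apply Lemma IV.2 and let $h$ be the average of the $h^{w^t}$.

With probability at least $1-\delta$, the function $F(p)=d(p,r^q)-\langle h,p-q\rangle$ is at most $\beta$ at each $\mathbf 1_{A_i}$. By Lemma II.2, it is at most $3\beta$ on $\mathcal P(a)$. So for $p\in\mathcal P(a)$,
$$\mathrm{adj}(r^q)\le\|p^*-p\|_1+\langle h,p-q\rangle+3\beta\le2\|p^*-p\|_1+\langle h,p^*-q\rangle+3\beta .$$
Minimize over $p$. ∎

The second lemma lets us reuse the outcomes as the tests change.

**Lemma IV.6.** *In each of at most $Q$ rounds, an analyst who sees only earlier answers submits $n$ functions $h:\mathcal X\to[-1,1]$. There is an efficient procedure that, with probability at least $1-\delta$, reports every $\langle h,p^*\rangle$ within $\alpha$. With $\ell=\log(2/\alpha)$ and $\Lambda=O(\log(2nQ/\alpha\delta))$, it uses $O(\ell^4\Lambda/\alpha^2)$ labeled samples and $O((Q+\ell^5\alpha^{-2})\,\ell^5\Lambda/\alpha^3)$ unlabeled samples.*

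*Proof.* The procedure keeps several batches of outcomes and learns a correction from each batch to the next. We show that the number of corrections decays geometrically along the batches, so that the last batch never affects the run.

*Parameters.* Let $L=\lceil C\ln(2/\alpha)\rceil$ and
$$\tau=\frac{\alpha}{6L},\qquad\lambda=\frac{\tau}{4(L+2)},\qquad g=\frac{\tau^2}{8(L+2)},\qquad K=\frac{2(L+1)}g .$$
Define $B>0$ by $\cosh B=3L(L+2)/\alpha$. For a large enough absolute constant $C$, we have $B\le L$ and $2^{L-1}>LK$. Put
$$N=Q+\lceil LK\rceil,\qquad M=2nLN,\qquad\Lambda=\ln(6LM/\delta).$$
Draw batches $S_0,\dots,S_L$, each of $m=\lceil4\Lambda/g\rceil$ labeled samples. Write $E_j(f)=\frac1m\sum_{(x,y)\in S_j}f(x)y$ and $\Delta_j=E_j-E_{j-1}$.

*The procedure.* Maintain functions $H_1,\dots,H_L$, one per *layer*, initially zero. Repeat the following at most $N$ times in total.

1. For each function $h$ of the current round, let $f=h\cdot\mathbf 1[\max_j|H_j|\le B]$.
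2. From one fresh unlabeled sample, compute estimates $e_j(f)$ of $2\,\mathbf E_\mu[f\sinh H_j]$, for all layers $j$ and all these $f$.
3. If $|\Delta_j(f)-e_j(f)|>2\tau$ for some pair, take the least such $j$ and then the first such $f$. Add $\lambda\,\mathrm{sign}(\Delta_j(f)-e_j(f))\,f$ to $H_j$.
4. Otherwise, answer each $h$ by $E_0(f)+\sum_je_j(f)$ and begin the next round.

By telescoping, each answer is within $2L\tau=\alpha/3$ of $E_L(f)$. Step 1 ensures that $|H_j|\le B+1\le L+1$ at all times.

*A potential.* Define
$$\Phi_j(H)=\Delta_j(H)-2\,\mathbf E_\mu[\cosh H-1].$$
Then $\Phi_j(0)=0$ and $\Phi_j(H_j)\le2(L+1)$. Whenever $\Phi_j(H_j)\ge0$, we also have
$$\mathbf E_\mu[\cosh H_j]\le L+2. \tag{5}$$

Suppose the estimates so far are accurate within $\tau$, and consider an update to layer $j$. The derivative of $\Phi_j$ in the chosen direction $\pm f$ is at least $\tau$. By (5), the second derivative along the step has magnitude at most $2e^\lambda(L+2)\le4(L+2)$. So $\Phi_j$ increases by at least $\lambda\tau-2(L+2)\lambda^2=g$. By induction, (5) persists, and the number $K_j$ of updates to layer $j$ satisfies
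$$gK_j\le\Phi_j(H_j),\qquad\text{and hence}\qquad K_j\le K. \tag{6}$$

Under (5), the variable $2f\sinh H_j$ has magnitude $O(L^2/\alpha)$ and second moment $O(L^3/\alpha)$. Apply Bernstein's inequality at each iteration, up to the first inaccurate estimate. With $O(L^5\Lambda/\alpha^3)$ unlabeled samples per iteration, all estimates are accurate with probability at least $1-\delta/3$.

On this event, (6) shows that every round is answered within $N$ iterations. By (5) and Markov's inequality, the region removed in step 1 has mass at most $L(L+2)/\cosh B=\alpha/3$. Thus $|\langle h-f,p^*\rangle|\le\alpha/3$.

*Geometric decay.* For a fixed bounded function $H$, the inequality $u\le e^{u-1}$ gives
$$\mathbf E\,e^{m\Delta_j(H)}=\big(\mathbf E\,e^{H(x)y}\cdot\mathbf E\,e^{-H(x)y}\big)^m\le e^{2m\,\mathbf E_\mu[\cosh H-1]}.$$
Therefore $\Pr[\Phi_j(H)>u]\le e^{-mu}$.

Let $U_j=\sum_{i\ge j}K_i$ and fix $j\ge2$. Condition on $S_0,\dots,S_{j-2}$, on all unlabeled samples, and on the analyst's coins. Record each update to a layer $i\ge j-1$ by its iteration, layer, function index and sign. Each record has at most $M$ possible values.

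The list of records determines the whole run. Indeed, an unrecorded iteration either updates a layer $i\le j-2$ or answers a round, and its action can be computed from the conditioned data. So the lists of length $s$ yield at most $M^s$ possibilities for the final $H_j$, all fixed independently of $S_{j-1}$ and $S_j$.

Since $\sum_{s\ge1}M^se^{-s\Lambda}\le\delta/(3L)$, with probability at least $1-\delta/3$ we have
$$\Phi_j(H_j)\le\Lambda U_{j-1}/m\qquad\text{for all }j\ge2 .$$
(If $U_{j-1}=0$, then $H_j=0$ and this is immediate.) Combined with (6), this gives $K_j\le U_{j-1}/4$.

If $U_{j+1}\le U_j/2$, then $U_j=K_j+U_{j+1}\le U_{j-1}/4+U_j/2$, so $U_j\le U_{j-1}/2$. Downward induction from $U_{L+1}=0$ gives $U_L\le2^{1-L}LK<1$. Thus layer $L$ is never updated.

*Accuracy.* Consider the run in which step 3 ignores layer $L$. This run never reads $S_L$. By Hoeffding's inequality, with probability at least $1-\delta/3$, each of the at most $nQ$ functions $f$ it answers satisfies $|E_L(f)-\langle f,p^*\rangle|\le\alpha/3$. When $U_L=0$, the actual run coincides with this one. The three errors sum to at most $\alpha$. ∎

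*Proof of Theorem IV.4.* Let $\beta=\gamma/6$ and start from $q\equiv1/2$. Perform at most $Q=\lceil1/\beta^2\rceil$ rounds of the following.

1. For each $a\in R$, compute a test $h_a$ by Lemma IV.5, with failure probability $\delta/(3nQ)$. One fresh unlabeled sample serves all $a$.
2. Estimate each $\langle h_a,p^*\rangle$ within $\beta/2$, using one instance of Lemma IV.6 across all rounds. Estimate each $\langle h_a,q\rangle$ within $\beta/2$ from fresh unlabeled data. Let $v_a$ be the difference of the two estimates.
3. If some $v_a>2\beta$, replace $q$ by $\mathrm{clip}(q+\beta h_a)$. Otherwise output $q$.

Allow total failure probability $\delta/3$ for each kind of estimate in step 2. Then all tests and estimates are valid with probability at least $1-\delta$.

On that event, an update has $\langle h_a,p^*-q\rangle>\beta$, so it lowers $\mathbf E_\mu[(p^*-q)^2]$ by at least $\beta^2$. This quantity starts at $1/4$ or less, so the algorithm produces an output within $Q$ rounds. At that time, $\langle h_a,p^*-q\rangle\le3\beta$ for all $a$. Lemma IV.5, applied to the best $a$, gives $\mathrm{adj}(r^q)\le2\varepsilon+6\beta$.

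The sample bounds follow from Lemmas IV.5 and IV.6. Every function used can be evaluated at a point by replaying the polynomially many updates that define it. ∎

## V. THE FACTORS AND THE RATE ARE OPTIMAL

This section proves Theorem 3. In both constructions $\mu$ is uniform and known, so unlabeled data cannot help.

### A. The approximation factors

A lower bound for predictors does not directly apply to rankings, since a ranking is credited with its best consistent predictor. We address this by adding a ladder of groups with known probabilities, which ties positions in the ranking to numerical values.

**Theorem V.1.** *For every $0\le c<2$ there is $\gamma>0$ with the following property. For every $m$, there are a finite universe and a class of two rankings such that any algorithm using $m$ labeled samples, for some $p^*$, outputs $r$ with $\mathrm{adj}(r)>c\varepsilon+\gamma$ with probability above $1/3$. For algorithms that output a member of $R$, the same holds for every $0\le c<3$.*

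*Proof.* Fix an integer $k\ge2$ and put
$$s=\frac1{8k},\qquad\theta=\frac{2s}{1+2s},\qquad w=\frac1{k+1},\qquad v_i=\frac12-s+\frac{2si}k\quad(0\le i\le k).$$
The universe consists of blocks $U,V,N_1,\dots,N_{k-1}$, each with $N$ points and mass $w$. Let $p_1$ equal $v_k$ on $U$, $v_0$ on $V$, and $v_i$ on $N_i$. Let $p_2$ be the same with $U$ and $V$ exchanged. Take $R=\{r^{p_1},r^{p_2}\}$.

To generate $p^*$, choose $b\in\{1,2\}$ uniformly and start from $p_b$. Mark each point of $U\cup V$ independently with probability $\theta$. At marked points, change $v_k$ to $0$ and $v_0$ to $1$. Given $b$, every point of $U\cup V$ has expected value $1/2$, and
$$\mathbf E\|p^*-p_b\|_1=2w\theta(1/2+s)=2ws=:\varepsilon_0 .$$
For a fixed ranking $r$, define
$$F_b(r)=\int_0^1\min_{A\text{ top set of }r}\mathbf E\big[\mu(\{p^*>t\}\triangle A)\,\big|\,b\big]\,dt .$$
We claim that every $r$ satisfies
$$F_1(r)+F_2(r)\ge(4-4/k)\,\varepsilon_0. \tag{7}$$

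*Outer thresholds.* For $t<v_0$ or $v_k\le t<1$, there is a block on which the marks decide membership in $\{p^*>t\}$. Any fixed set errs on each of its points with probability at least $\theta$. These thresholds contribute at least $2(1-2s)\theta w=(4s-8s\theta)w$ to $F_1+F_2$.

*Inner thresholds.* Let $T_i=\bigcup_{l\ge i}N_l$. For $t\in[v_{i-1},v_i)$, we have $\{p_1>t\}=U\cup T_i$ and $\{p_2>t\}=V\cup T_i$. Let $A_i$ and $B_i$ be top sets of $r$ closest to these two targets, respectively. For $1\le i<k$, the sets $A_{i+1}$ and $B_i$ are nested.

- If $A_{i+1}\subseteq B_i$, every point of $U$ is wrongly omitted from $A_{i+1}$ or wrongly included in $B_i$.
- If $B_i\subseteq A_{i+1}$, every point of $N_i$ is wrongly omitted from $B_i$ or wrongly included in $A_{i+1}$.

Symmetrically, the pair $B_{i+1},A_i$ makes errors of mass at least $w$ on $V$ or on $N_i$. No set is charged twice on the same block, so the errors of all $2k$ sets total at least $2(k-1)w$. The marks change each target by expected mass $2\theta w$. The inner thresholds therefore contribute at least $\frac{2s}{k}\cdot2(k-1)w-8s\theta w$.

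The two contributions sum to $(4-2/k-8\theta)\varepsilon_0$. Since $8\theta\le2/k$, this proves (7).

It follows that every ranking has $F_b(r)\ge(2-2/k)\varepsilon_0$ for some $b$. By (1), $F_b(r^{p_b})\le\varepsilon_0$. So each member of $R$ has $F_b(r)\ge(3-4/k)\varepsilon_0$ for some $b$.

*The learner.* Fix $m$ and let $N\to\infty$. With probability $1-o(1)$, no individual is sampled twice. Conditioned on this, the sample is independent of $b$, and so is the output $r$. The relevant lower bound on $F_b(r)$ therefore holds with probability at least $1/2-o(1)$.

Now condition on $b$, the sample and the learner's coins. The marks of unsampled points remain independent, and the sampled points have mass $o(1)$. There are $O(k)$ relevant ranges of $t$, and $r$ has at most $|\mathcal X|+1$ top sets. By Hoeffding's inequality, a union bound and (2), with probability $1-o(1)$,
$$\mathrm{adj}(r)\ge F_b(r)-o(1)\qquad\text{and}\qquad\varepsilon\le\varepsilon_0+o(1).$$
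Choose $k$ so that $2-2/k>c$, or $3-4/k>c$ in the second case. Let $\gamma$ be $\varepsilon_0$ times half this gap, and take $N$ large. Averaging over the construction yields a fixed $p^*$ as claimed. ∎

### B. The number of outcomes

**Theorem V.2.** *Let $n\ge2$, $\gamma\le1/32$ and $\delta\le1/8$. Suppose an algorithm outputs a $\gamma$-adjacent ranking with probability at least $1-\delta$ whenever $|R|\le n$ and $\varepsilon=0$. Then it uses $\Omega(\log(n/\delta)/\gamma^2)$ labeled samples.*

*Proof.* For $1\le D\le\log_2n$, let $\mathcal X=[D]\times\{\pm1\}$. For $\sigma\in\{\pm1\}^D$, put $p_\sigma(i,b)=1/2+8\gamma b\sigma_i$, and let $R$ consist of the induced rankings. The laws of one labeled sample under any two $p_\sigma$ have KL divergence $O(\gamma^2)$. By (2), a ranking that is $\gamma$-adjacent to $p_\sigma$ has a top set within mass $1/16$ of $\{(i,\sigma_i):i\in[D]\}$.

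For $D=1$, such a ranking identifies $\sigma$. The Bretagnolle–Huber inequality gives $2\delta\ge\frac12e^{-O(m\gamma^2)}$, so $m=\Omega(\log(1/\delta)/\gamma^2)$. This proves the theorem for bounded $n$.

Now take $D=\lfloor\log_2n\rfloor$. Two sign vectors served by the same top set differ in at most $D/8$ coordinates. So one ranking succeeds for at most $(2D+1)2^{0.55D}$ vectors. For uniform $\sigma$, Fano's inequality shows that the output carries at least $(1-\delta-0.55)D-O(\log D)$ bits of information about $\sigma$. The sample carries $O(m\gamma^2)$ bits. Hence $m=\Omega(\log n/\gamma^2)$ for large $n$. ∎

## VI. AN EXACT EQUIVALENCE OF THE REFLEXIVE NOTIONS

We end by sharpening the equivalence between the two fairness notions of [1]. Write $e(S)=\mathbf E[p^*\mid S]$, and fix a ranking $r$ and a collection $\mathcal C$ of nonempty sets.

- $S$ *$\eta$-dominates* $T$ if $\Pr[r<u\mid S]+\eta\ge\Pr[r<u\mid T]$ for all $u$.
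- $r$ is *$(\mathcal C,\alpha)$-domination-compatible* if $e(S)+\eta+\alpha\ge e(T)$ whenever $S,T\in\mathcal C$, $\eta\ge0$ and $S$ $\eta$-dominates $T$.
- $r$ is *$(\mathcal C,\alpha)$-evidence-consistent* if some $p\in\mathcal P(r)$ has $|\mathbf E[p\mid S]-e(S)|\le\alpha$ for all $S\in\mathcal C$.

The *reflexive* notions use collections in which $r$ is constant on each set. For these, [1, Theorem 2] shows that $\alpha$-consistency implies $2\alpha$-compatibility, and that $\alpha$-compatibility implies $\alpha$-consistency. The classical construction for $\ell_\infty$ isotonic regression [17] improves the second conclusion to $\alpha/2$, on the same collection.

**Proposition VI.1.** *If $r$ is constant on each set in $\mathcal C$, then $r$ is $(\mathcal C,2\alpha)$-domination-compatible if and only if it is $(\mathcal C,\alpha)$-evidence-consistent.*

*Proof.* The "if" direction holds for every collection [1, Theorem IV.6]. For the converse, let $r(S)$ denote the value of $r$ on $S$. If $r(S)\le r(T)$, then $S$ $0$-dominates $T$, so $e(T)\le e(S)+2\alpha$. Define
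$$p(x)=\sup\big(\{0\}\cup\{e(T)-\alpha:\ T\in\mathcal C,\ r(T)\ge r(x)\}\big).$$
Then $p\in\mathcal P(r)$, and on each $S\in\mathcal C$ we have $e(S)-\alpha\le p\le e(S)+\alpha$. ∎

## REFERENCES

[1] C. Dwork, M. P. Kim, O. Reingold, G. N. Rothblum, and G. Yona, "Learning from outcomes: Evidence-based rankings," in *FOCS*, 2019.

[2] Y. G. Yatracos, "Rates of convergence of minimum distance estimators and Kolmogorov's entropy," *Annals of Statistics*, 1985.

[3] S. Mahalanabis and D. Štefankovič, "Density estimation in linear time," in *COLT*, 2008.

[4] O. Bousquet, D. Kane, and S. Moran, "The optimal approximation factor in density estimation," in *COLT*, 2019.

[5] O. Bousquet, M. Braverman, K. Efremenko, G. Kol, and S. Moran, "Statistically near-optimal hypothesis selection," in *FOCS*, 2021.

[6] S. Kale, A. Shaeiri, and K. Talwar, "Statistically optimal and near linear time hypothesis selection," arXiv:2611.30003, 2026.

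[7] A. Aamand, M. Aliakbarpour, J. Y. Chen, S. Silwal, R. Stevens, and L.-Y. Zou, "A good way to find good hypotheses," arXiv:2612.03066, 2026.

[8] L. Birgé, "Estimating a density under order restrictions: Nonasymptotic minimax risk," *Annals of Statistics*, 1987.

[9] P. Berman, S. Raskhodnikova, and G. Yaroslavtsev, "$L_p$-testing," in *STOC*, 2014.

[10] Ú. Hébert-Johnson, M. P. Kim, O. Reingold, and G. N. Rothblum, "Multicalibration: Calibration for the (computationally-identifiable) masses," in *ICML*, 2018.

[11] G. Noarov and A. Roth, "Optimal deterministic multicalibration and omniprediction," arXiv:2606.20557, 2026.

[12] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth, "Generalization in adaptive data analysis and holdout reuse," in *NeurIPS*, 2015.

[13] R. Bassily, K. Nissim, A. Smith, T. Steinke, U. Stemmer, and J. Ullman, "Algorithmic stability for adaptive data analysis," in *STOC*, 2016.

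[14] J. S. Huh, "Efficient adaptive data analysis over dense data distributions," arXiv:2602.07732, 2026.

[15] E. Gribelyuk, H. Lin, X. Lyu, M. Majid, D. P. Woodruff, H. Yu, and S. Zhou, "Adaptive data analysis and adversarial robustness on insertion-deletion streams," arXiv:2611.08699, 2026.

[16] P. Massart, "The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality," *Annals of Probability*, 1990.

[17] V. A. Ubhaya, "Isotone optimization. I," *Journal of Approximation Theory*, 1974.
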